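# The Price of a Log-Sobolev Inequality in Learning Multi-Index Models via Mean-Field Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the uniform log-Sobolev constant of mean-field Langevin dynamics can be made when the weight manifold, the prior and the neuron may all be chosen freely. The model must fit Gaussian parities of degree $k\ge3$ in dimension $d$, and its entropy-based sample bound must not exceed $n$. For even $k$, the best constant jumps at $n\asymp d^{k/2}$. Among rotation-invariant models it is $e^{\Theta(d)}$ throughout $Cd\le n\le cd^{k/2}$, and it is bounded once $n\ge Cd^{k/2}$. Without any symmetry it is at least $\exp(cd(d/n)^{1/(k-2)})\ge e^{c\sqrt d}$ below the threshold. This exponent is sharp up to logarithms for $n\le cd^{2-1/(k-1)}$. In particular, no geometry combines a polynomial constant with a nearly linear sample bound. The bottlenecks behind our bounds also trap the nonlinear dynamics.

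## 1 Introduction

Learning guarantees for mean-field Langevin dynamics (MFLD) rest on two quantities. If neurons are bounded by $\iota$ and the inverse temperature is $\beta$, entropic regularization ensures generalization from about $\iota^2\beta$ samples. If the Gibbs measures of all possible residuals satisfy a log-Sobolev inequality (LSI), its constant bounds the convergence time [Chi22, NWS22].

Mousavi-Hosseini, Wu and Erdogdu [MWE24] use this framework to learn multi-index models from $\tilde O(d_{\rm eff})$ samples, with LSI constant $\exp(\tilde O(d_{\rm eff}))$. Here $d_{\rm eff}$ is an effective dimension, equal to $d$ for isotropic inputs. They then propose changing the geometry of the weight space. Positive Ricci curvature gives a polynomial constant for diffuse teachers, and they leave open whether this approach can reach a constant number of indices. Their proposal makes the LSI constant something to be designed, and two things about this design problem are unknown.

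- **Limits of geometry.** Barrier results for a given parameterization do not exclude a better one.
- **Value of additional samples.** For the related tensor PCA problem, the running time of spectral algorithms decreases smoothly from exponential to polynomial as the signal grows. One might expect the same of the best LSI constant.

### 1.1 Our Contributions

We study the following question.

> *Among all mean-field models that fit a multi-index class within a given sample budget, how small can the LSI constant be?*

For parities of degree $k\ge3$, call this optimum $\mathsf C(n)$, and write $\mathsf C_{\rm iso}(n)$ for its restriction to rotation-invariant models. Table 1 summarizes our answer.

| Budget $n$ | $\ln\mathsf C_{\rm iso}(n)$ | $\ln\mathsf C(n)$ |
|---|---|---|
| $Cd\le n\le cd^{2-1/(k-1)}$ | $\Theta(d)$ | $\tilde\Theta\big(d(d/n)^{1/(k-2)}\big)$ |
| $Cd\le n\le cd^{k/2}$ | $\Theta(d)$ | $\Omega\big(d(d/n)^{1/(k-2)}\big)$, hence $\Omega(\sqrt d)$ |
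| $n\ge Cd^{\lceil k/2\rceil}$ | $\le C$ | $\le C$ |

*Table 1: The best uniform LSI constant (Theorems 2, 3 and 5).*

For $k=4$, for example, raising the budget from $Cd$ to $cd^2$ leaves the best rotation-invariant constant at $e^{\Theta(d)}$. One further constant factor in the budget makes it bounded. We also ask:

> *Do these bounds reflect slow dynamics, or only a weak inequality?*

Theorem 4 shows that the nonlinear MFLD has metastable states with lifetimes of the same exponential order.

### 1.2 Related Works

**Mean-field Langevin dynamics.** The usual LSI estimate comes from Holley–Stroock perturbation and is exponential in $\beta$. This order is correct for a fixed potential with several wells [MS14]. Shang et al. [SWLS26] obtain nearly optimal statistical rates for MFLD on multi-index models and conjecture that the dependence on $\beta$ can be made polynomial. Theorem 2 restricts how such an improvement can depend on $d$, if it is uniform in the residual. Local rates near the minimizer [WC26] are outside our scope.

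**Barriers and tradeoffs.** The closest lower bounds are the free-energy wells of [BGJ20] for tensor PCA and those of [BEH+22] for Gaussian additive models. Both concern chains on the space of signals. With $n$ in the role of the squared signal strength, Kikuchi algorithms solve even-order tensor PCA in time $\exp(\tilde O(d(d/n)^{2/(k-2)}))$ [WEM19]. Low-degree bounds for single-index models have the same form [DPLB24]. That exponent is of constant order at $n\asymp d^{k/2}$. Our bounds allow arbitrary weight spaces and are polynomially larger in the exponent.

**Techniques.** We use Latała's moment estimates [Lat06] and the Gromov–Milman link between isoperimetry and exponential tails [GM83]. Lemma 8 uses the Hubbard–Stratonovich transform as in [BB19], and is related in spirit to the measure decompositions of [Eld20]. Lemma 9 adapts truncation arguments for noncommutative Khintchine inequalities [HM07, LX07].

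**Notation.** We fix $k\ge3$ and take $d$ sufficiently large. Constants $c,C>0$ depend only on $k$. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for operator norms and the norm of $L^2=L^2(\mathcal N(0,I_d))$, and $\|\cdot\|_q$ for $L^q$ norms of random variables. Relative entropy and relative Fisher information are $\mathcal H$ and $\mathcal I$.

## 2 Preliminaries: Optimizing over Mean-Field Models

**Statistical model.** The input is $x\sim\mathcal N(0,I_d)$. For orthonormal $U=(u_1,\dots,u_k)$, the *parity* $f_U(x)=\prod_{i=1}^k\langle u_i,x\rangle$ is a $k$-index function of unit norm.

**Mean-field models.** A *model* consists of a Riemannian manifold $\mathcal W$, a prior $\tau$ with smooth positive density, an inverse temperature $\beta\ge1$, and a $1$-Lipschitz map $w\mapsto\Psi_w\in L^2$ with $\|\Psi_w\|\le\iota$, where $\iota\ge1$. The Lipschitz normalization fixes the scale of the metric. The dimension of $\mathcal W$ is unrestricted, and a neuron $\Psi_w$ may itself be a deep network. Weight decay corresponds to Gaussian $\tau$.

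The model is *isotropic* if the law of the random function $\Psi_w$, $w\sim\tau$, is invariant under orthogonal transformations of the input. The Euclidean and spherical networks of [MWE24] are isotropic.

For a target $f$, set $\hat y_\mu=\int\Psi_w\,d\mu$ and
$$\mathcal F_f(\mu)=\tfrac12\|\hat y_\mu-f\|^2+\beta^{-1}\mathcal H(\mu\,|\,\tau).$$
The Gibbs measure of a residual $r\in L^2$ is $\nu_r\propto e^{\beta\langle r,\Psi_w\rangle}\tau$. MFLD is the diffusion
$$dw_t=\beta^{-1}\nabla\ln\nu_{r_t}(w_t)\,dt+\sqrt{2/\beta}\,dB_t,\qquad r_t=f-\hat y_{\mu_t},\quad\mu_t=\mathrm{Law}(w_t),$$
along which $\mathcal F_f$ decreases.

Let $C_{\rm LSI}(\nu)$ be the least constant such that $\mathcal H(\cdot\,|\,\nu)\le\frac12C_{\rm LSI}(\nu)\,\mathcal I(\cdot\,|\,\nu)$. The *uniform LSI constant* of the model is
$$C_{\rm LSI}=\sup_{\|r\|\le1}C_{\rm LSI}(\nu_r).$$
If $\mathcal F_f(\mu_0)\le1/2$, then $\|r_t\|\le1$ for all $t$, and the optimality gap decays at least as fast as $\exp(-2t/(\beta C_{\rm LSI}))$ [Chi22, NWS22].

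**Definition 1.** A model *fits parities* if $\inf_\mu\mathcal F_{f_U}(\mu)\le1/4$ for every $U$. Its *budget* is $\iota^2\beta$. We let $\mathsf C(n)$ be the infimum of $C_{\rm LSI}$ over models that fit parities with budget at most $n$. We define $\mathsf C_{\rm iso}(n)$ likewise over isotropic models.

The zero predictor has risk $1/2$, so fitting is a weak requirement. The budget is the sample size at which the generalization bound $\iota\sqrt{\beta/n}$ used in [MWE24] becomes nontrivial. There $\iota$ is a pointwise bound, which implies ours.

## 3 Lower Bounds below the Threshold

### 3.1 Isotropic Models

**Theorem 2.** *Suppose an isotropic model fits parities and $\iota\beta\le cd^{k/2}$. Then $C_{\rm LSI}(\nu_{\theta f_U})\ge e^{cd}$ for some $U$ and some $\theta\in(0,1]$. In particular, $\mathsf C_{\rm iso}(n)\ge e^{cd}$ for $n\le cd^{k/2}$.*

The proof examines the correlation of a random neuron with a parity. Its $q$-th moment norm is comparable to a sum of terms of order $q^{1/2},q,\dots,q^{k/2}$. Below the threshold, the first two terms are too small to fit the target, so a later term must do so. The resulting tail is heavier than exponential up to $q\asymp d$, and a suitable exponential tilt of it has two separated modes.

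### 3.2 Arbitrary Models

**Theorem 3.** *For $d\le n\le cd^{k/2}$,*
$$\mathsf C(n)\ge\exp\Big(c\,d\,(d/n)^{1/(k-2)}\Big)\ge e^{c\sqrt d}.$$

Without symmetry, a model can search a fixed dictionary of directions, some of which correlate unusually well with the target. We show that a small perturbation of the residual limits this search. Under the perturbed prior, the neuron obeys a one-sided Hanson–Wright inequality. It is then almost uncorrelated with some parity, although fitting that parity would lower the free energy substantially.

**Remark.**

- At $n=\tilde O(d)$, Theorem 3 gives $\exp(\tilde\Omega(d))$ for every model. Thus no choice of manifold improves the exponential LSI estimate of [MWE24], beyond logarithms in the exponent, while keeping their sample bound. If the input covariance is a projection, the same holds with $d_{\rm eff}$ in place of $d$.
- The bad residuals are polynomials of degree $k$. By hypercontractivity, clipping them at $\pm\ln^kd$ changes the potential by $o(1)$. The bounds therefore also hold for residuals of polylogarithmic size, as produced by a Huber loss.

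### 3.3 Metastability of the Dynamics

**Theorem 4.** *Let $\mathcal W$ be compact without boundary and let $\Psi$ be smooth. Suppose the model fits parities with budget at most $n\in[d,cd^{k/2}]$, and put $P=d(d/n)^{1/(k-2)}$. There are a target $f$ and an initialization $\mu_0$ with $\|f-\hat y_{\mu_0}\|\le1$ such that, for all $t\le e^{cP}$,*
$$\|\hat y_{\mu_t}-\hat y_{\mu_0}\|\le e^{-cP}\qquad\text{and}\qquad\mathcal F_f(\mu_t)-\inf\mathcal F_f\ge c/\iota^2 .$$
*For isotropic models, the same holds with $P=d$ and gap $c/(\iota\beta)^2$.*

## 4 Models Attaining the Bounds

**Theorem 5.**

1. *If $n\ge Cd$, then $\mathsf C_{\rm iso}(n)\le e^{Cd}$.*
2. *If $n\ge Cd^{\lceil k/2\rceil}$, then $\mathsf C_{\rm iso}(n)\le C$.*
3. *If $Cd\le n\le d^{2-1/(k-1)}$, then $\ln\mathsf C(n)\le Cd\,(d/n)^{1/(k-2)}\ln^2d$.*

Part 1 is the Holley–Stroock argument. Part 2 is a mean-field version of square tensor unfolding [MHWG14]. Its Gibbs measures are Bingham distributions, which are known to admit efficient samplers [GLLR21].

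In part 3, the neuron draws $k-2$ directions from a fixed dictionary and learns the other two. It holds two dictionary entries, so one can move while the other retains the energy. This shows that Theorem 3 is sharp, up to logarithms, on its whole range when $k=3$. It also shows that Theorem 2 requires isotropy.

## 5 Conclusion

We optimized the uniform LSI constant of MFLD over all weight spaces, priors and neurons. For parities of even degree, it falls from at least $e^{c\sqrt d}$ to a constant within a constant-factor window of budgets. Under rotation invariance it falls from $e^{\Theta(d)}$. Several limitations remain.

- For odd $k$, we do not determine what happens between $d^{k/2}$ and $d^{(k+1)/2}$. For $k\ge4$, we do not know whether Theorem 3 is sharp above $d^{2-1/(k-1)}$.
- The budget is what the entropy-based analysis requires. A particular model may generalize from fewer samples.
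- Theorem 4 chooses both the target and the initialization. It does not exclude fast learning of an exact parity from $\mu_0=\tau$.

## A Proofs of Section 3

Section A.1 reduces the lower bounds to finding a bottleneck, and A.2 proves Theorem 2. Sections A.3–A.5 prove Theorem 3, and A.6 proves Theorem 4. Throughout, the model fits parities and $\iota\beta\le d^{k/2}$.

Let $D=\lfloor d/k\rfloor$, and let $x_1,\dots,x_k\in\mathbb R^D$ be disjoint blocks of coordinates of $x$. We only use frames with $u_i$ in the $i$-th block. A random $U$ has independent $u_i$, uniform on the unit spheres of these blocks. Put
$$\psi(w)=\mathbb E_x[\Psi_w(x)\,x_1\otimes\dots\otimes x_k],\qquad V_U(w)=\langle f_U,\Psi_w\rangle=\langle\psi(w),u_1\otimes\dots\otimes u_k\rangle .$$
Bessel's inequality gives $|\psi|\le\iota$, and $V_U$ is $1$-Lipschitz.

We have $\frac12\|\hat y-f_U\|^2\ge\theta\langle f_U,f_U-\hat y\rangle-\theta^2/2$. The Donsker–Varadhan formula therefore gives $\frac14\ge\theta-\theta^2/2-\beta^{-1}\ln\mathbb E_\tau e^{\theta\beta V_U}$. Taking $\theta=1$ and $\theta=1/2$, we obtain for every $U$
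$$\ln\mathbb E_\tau e^{\beta V_U}\ge\beta/4,\qquad\ln\mathbb E_\tau e^{\beta V_U/2}\ge\beta/8.\tag{1}$$

For a tensor $X$ of order $s$ and a partition $\mathcal P=\{I_1,\dots,I_j\}$ of $[s]$, let $\|X\|_{\mathcal P}=\sup\langle X,a_1\otimes\dots\otimes a_j\rangle$ over unit vectors $a_i\in(\mathbb R^D)^{\otimes I_i}$. Latała's theorem [Lat06, Theorem 1] states that, for independent standard Gaussian vectors $g_i$ and $q\ge2$,
$$\|\langle X,g_1\otimes\dots\otimes g_s\rangle\|_q\asymp\sum_{\mathcal P}q^{|\mathcal P|/2}\|X\|_{\mathcal P},\tag{2}$$
with constants depending only on $s$.

Let $N(q)$ be the $L^q$ norm of $V_U(w)$ over independent $w\sim\tau$ and random $U$. For $2\le q\le D$ we have $\|\,|g_i|\,\|_q\asymp\sqrt D$, so (2) gives
$$N(q)\asymp D^{-k/2}\sum_{\mathcal P}q^{|\mathcal P|/2}\big\|\,\|\psi\|_{\mathcal P}\big\|_{L^q(\tau)}.\tag{3}$$

### A.1 Bottlenecks

Let $p\ge\sqrt D$. We say that $r$ has a *bottleneck of height $p$ and depth $\Lambda$* if, for some $V=V_U$ and some $z\ge d^{-k}$,
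$$\nu_r(z<V<2z)\le e^{-p/3}\nu_r(V\le z),\qquad\nu_r(V<2z)=e^{-\Lambda},\qquad\tfrac1{32}\le\Lambda\le d^k.\tag{4}$$
Let $\chi\in[0,1]$ be a smooth function of $V$ that equals $1$ on $\{V\le z\}$ and $0$ on $\{V\ge2z\}$, with $|\nabla\chi|\le2/z$. Then
$$\mathrm{Var}_{\nu_r}\chi\ge\nu_r(V\le z)(1-e^{-\Lambda}),\qquad\int|\nabla\chi|^2d\nu_r\le4z^{-2}\nu_r(z<V<2z).$$
An LSI implies the Poincaré inequality with the same constant. Hence (4) implies $C_{\rm LSI}(\nu_r)\ge cd^{-2k}e^{p/3}\ge e^{p/4}$.

**Lemma 6.** *Suppose $\nu_r\propto e^{\lambda V}\pi$, where $\pi$ is a probability measure, $0<\lambda\le\beta$, $\pi(|V|>z)\le3e^{-p}$ and $\lambda z\le p/6$. Then the first inequality of (4) holds, and $-\ln\nu_r(V<2z)\le d^k$.*

**Proof.** Since $\pi(|V|\le z)\ge1/2$, the ratio of the two masses is at most $6e^{3\lambda z-p}\le e^{-p/3}$. Also, $\nu_r(V<2z)\ge\frac12e^{-2\beta\iota}$. ∎

**Lemma 7.** *Let $\epsilon=10^{-3}$ and $0<\lambda\le\beta$. Suppose $\lambda N(q)\le\epsilon q$ for $2\le q\le p$, and $\ln\mathbb E_\tau e^{\lambda V_U}\ge b\ge1/4$ for every $U$. Then some residual $(\lambda/\beta)f_U$ has a bottleneck of height $p$ and depth at least $b/2$.*

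**Proof.** Set $z=e\epsilon p/\lambda\ge d^{-k}$ and $Y=\lambda\min(|V_U|,2z)$. Over the joint law of $(w,U)$, Markov's inequality gives $\mathbb P(|V_U|>z)\le e^{-p}$.

Moreover, $\|Y\|_q\le6\epsilon q$ for all integers $q\ge1$. This follows from the hypothesis when $q\le p$, and from $Y\le2e\epsilon p$ otherwise. Thus $\mathbb Ee^Y-1\le\sum_{q\ge1}(6e\epsilon)^q\le1/50$.

By Markov's inequality in $U$, some $U$ satisfies both $\tau(|V_U|>z)\le3e^{-p}$ and $\mathbb E_\tau e^Y\le1.06$. For this $U$, we have $\nu_r(V_U<2z)\le1.06e^{-b}\le e^{-b/2}$. Lemma 6 with $\pi=\tau$ completes the proof. ∎

### A.2 Proof of Theorem 2

In (3), bound the terms with $|\mathcal P|\le2$ using $\|\psi\|_{\mathcal P}\le\iota$. Each remaining term is at most $(q/D)^{3/2}$ times its value at $q=D$. The lower bound in (3) at $q=D$ then yields
$$N(q)\le Cq\,\iota D^{-k/2}+C(q/D)^{3/2}N(D),\qquad2\le q\le D.$$
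Take $\lambda=\min\{\beta,D/N(D)\}$ and $p=c_1D$. If $c_1$ and $c$ are small, then for $2\le q\le p$,
$$\lambda N(q)\le Cq\big(\iota\beta D^{-k/2}+\sqrt{c_1}\big)\le\epsilon q.$$

It remains to check that $\ln\mathbb E_\tau e^{\lambda V_U}\ge1/4$ for every $U$. If $\lambda=\beta$, this follows from (1). Otherwise $\lambda N(D)=D$. By isotropy, the law of $V_U$ under $\tau$ is symmetric and does not depend on $U$, so
$$\mathbb E_\tau e^{\lambda V_U}\ge\tfrac12\mathbb E_\tau e^{\lambda|V_U|}\ge\frac{D^D}{2\,D!}\ge e^{1/4}.$$
Lemma 7 gives a bottleneck of height $c_1D$. ∎

### A.3 Pinning by Small Tilts

Call a random vector $X$ *$(Q,\sigma)$-pinned*, where $Q\succeq0$, if for all $m,q\ge1$ and all linear maps $T$ into $\mathbb R^m$,
$$\big\|\,|TX|^2\big\|_q\le\operatorname{tr}(TQT^\top)+\sigma^2\|T\|^2\big(\sqrt{qm}+q\big).\tag{5}$$
In that case, any linear image $AX$ is $(AQA^\top,\|A\|\sigma)$-pinned.

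**Lemma 8.** *Let $\phi$ map $\mathcal W$ into a Euclidean unit ball, let $\kappa>0$, and write $\tau_h\propto e^{\langle h,\phi\rangle}\tau$. There is a random vector $h$ with $\mathbb E|h|\le3\kappa$ such that, under $\bar\tau=\mathbb E_h\tau_h$, the vector $\phi$ is $(Q,\sigma)$-pinned with $\operatorname{tr}Q\le C$ and $\sigma^2=C/\kappa$.*

**Proof.** Let $(h_0,B)$ maximize
$$\ln\mathbb E_\tau e^{\langle h_0,\phi\rangle+\frac12\langle\phi,B\phi\rangle}-\frac{|h_0|^2}{2\kappa}-\frac{|B|^2}{4\kappa^2}\qquad\text{subject to }0\preceq B\preceq\kappa I.$$
A maximizer exists by coercivity. Let $\bar\tau\propto e^{\langle h_0,\phi\rangle+\frac12\langle\phi,B\phi\rangle}\tau$, and set $\bar\phi=\mathbb E_{\bar\tau}\phi$ and $\bar Q=\mathbb E_{\bar\tau}\phi\phi^\top$.

First-order optimality gives $h_0=\kappa\bar\phi$. It also identifies $B$ as the Frobenius projection of $\kappa^2\bar Q$ onto the constraint set. Thus $B=\min(\kappa^2\bar Q,\kappa I)$ in the spectral sense, and $\operatorname{tr}B\le\kappa^2$.

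Draw $w\sim\bar\tau$ and observe $y=B^{1/2}\phi(w)+g$, with $g$ standard Gaussian. By Bayes' rule, the law of $w$ given $y$ is $\tau_h$ with $h=h_0+B^{1/2}y$. Hence $\bar\tau=\mathbb E_h\tau_h$ and $\mathbb E|h|\le|h_0|+\|B\|+\sqrt{\operatorname{tr}B}\le3\kappa$.

To prove (5), assume $\|T\|=1$. Let $\Pi$ project onto the eigenspaces of $\bar Q$ with eigenvalues above $1/(2\kappa)$. We bound the three terms of
$$\phi=\Pi^\perp\phi+\Pi(\phi-\bar\phi)+\Pi\bar\phi.$$

On the range of $\Pi^\perp$ we have $B=\kappa^2\bar Q\preceq\frac\kappa2I$. So $B+2t\,\Pi^\perp T^\top T\Pi^\perp$ is feasible for $0\le t\le\kappa/4$. With $Y=|T\Pi^\perp\phi|^2$, maximality gives
$$\ln\mathbb E_{\bar\tau}e^{tY}\le t\,\mathbb E_{\bar\tau}Y+t^2m/\kappa^2 .$$
A Chernoff bound yields $\|Y\|_q\le\operatorname{tr}(T\bar QT^\top)+C(\sqrt{qm}+q)/\kappa$.

Comparing $h_0$ with $h_0+v$ gives $\mathbb E_{\bar\tau}e^{\langle v,\phi-\bar\phi\rangle}\le e^{|v|^2/(2\kappa)}$ for all $v$. By [HKZ12], this implies for every matrix $A$ that
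$$\mathbb P\big(\kappa|A(\phi-\bar\phi)|^2>2|A|^2+3\|A\|^2t\big)\le e^{-t}.$$
Take $A=T\Pi$ and use $\Pi/\kappa\preceq2\bar Q$. This gives $\|\,|T\Pi(\phi-\bar\phi)|^2\|_q\le4\operatorname{tr}(T\bar QT^\top)+Cq/\kappa$.

Finally, $\Pi\bar\phi\bar\phi^\top\Pi\preceq\bar Q$, so $|T\Pi\bar\phi|^2\le\operatorname{tr}(T\bar QT^\top)$. The three estimates give (5) with $Q=C\bar Q$. ∎

### A.4 Pinned Tensors and Random Parities

For $R\subseteq[s]$, let $\mathbb H_R=(\mathbb R^D)^{\otimes R}$. For an operator $Q$ on $\mathbb H_{[s]}$, let $Q_{|R}$ be its partial trace over the modes outside $R$. The next lemma splits a covariance into a part with small partial traces and parts that are effectively low-dimensional on some set of modes.

**Lemma 9.** *Let $1\le s\le k$, let $p\in[\sqrt D,D]$ be an integer, and let $Q\succeq0$ act on $\mathbb H_{[s]}$ with $\operatorname{tr}Q\le1$. There are operators $(K_R)_{R\subseteq[s]}$ with $\sum_RK_R=I$ and $\|K_R\|\le C$, and operators $A_R\succ0$ on $\mathbb H_R$, such that for every $R\ne\emptyset$,*
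$$\|(K_\emptyset QK_\emptyset^\top)_{|R}\|\le Cp^{1-|R|},\qquad\operatorname{tr}A_R\le p^{|R|},\qquad\|(A_R^{-1/2}\otimes I)K_R\|\le C.$$

**Proof.** Put $\ell=\ln D$. Let $\operatorname{dist}(M,t)$ be the Frobenius distance from a matrix $M$ to the operator-norm ball of radius $t$. Its square is $\sum_i(s_i-t)_+^2$, summed over the singular values $s_i$ of $M$.

*Step 1: compressing one mode.* Let $M=\sum_{i\le D}\gamma_i\otimes X_i$, where the $X_i$ are fixed matrices and the column vectors $\gamma_i\sim\mathcal N(0,I_p/p)$ are independent. Suppose $M$ has at most $D^{2s}$ rows and columns. Let $X_{\rm h}$ and $X_{\rm v}$ be the horizontal and vertical concatenations of the $X_i$. We claim that for every $t>0$,
$$\mathbb E\operatorname{dist}(M,\ell t)^2\le8\operatorname{dist}(X_{\rm h},t\sqrt p)^2+8\operatorname{dist}(X_{\rm v},t)^2+o(1)\sum_i|X_i|^2,\tag{6}$$
where $o(1)$ tends to zero uniformly as $D\to\infty$.

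Let $P_1$ be the spectral projection of $X_{\rm h}X_{\rm h}^\top$ on $[0,4t^2p]$, and let $P_2$ be that of $X_{\rm v}^\top X_{\rm v}$ on $[0,4t^2]$. Set $M'=\sum_i\gamma_i\otimes P_1X_iP_2$. Each discarded singular value is at most twice its excess over $t\sqrt p$ or $t$, respectively. Hence
$$\mathbb E|M-M'|^2\le4\operatorname{dist}(X_{\rm h},t\sqrt p)^2+4\operatorname{dist}(X_{\rm v},t)^2.$$
Both $\mathbb EM'M'^\top$ and $\mathbb EM'^\top M'$ have norm at most $4t^2$. A centered $a\times b$ Gaussian matrix with these two norms at most $v$ satisfies $\mathbb P(\|M'\|>u)\le(a+b)e^{-u^2/(2v)}$ [Tro12]. Thus $\mathbb P(\|M'\|>\ell t)=o(1)$. Now
$$\operatorname{dist}(M,\ell t)\le|M-M'|+|M'|\mathbf 1_{\|M'\|>\ell t},$$
and (6) follows from Cauchy–Schwarz and $\mathbb E|M'|^4\le3(\mathbb E|M'|^2)^2$.

*Step 2: decomposing one matrix.* View a matrix $Z$ on $\mathbb H_{[s]}$ as a tensor with $s$ row modes and one column index. Let $Z^{(R)}$ be the flattening whose rows are the modes in $R$, so that $Z^{(R)}Z^{(R)\top}=(ZZ^\top)_{|R}$. Suppose $|Z|=1$, and set $\eta=4^{-s-1}$. We claim that one of the following holds.

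- (a) For some $R\ne\emptyset$, the top $p^{|R|}$ singular values of $Z^{(R)}$ have Euclidean norm at least $\eta$.
- (b) Some $Z'$ satisfies $|Z-Z'|\le1/2$ and $\|Z'^{(R)}\|\le\ell^sp^{-|R|/2}$ for all $R$.

Suppose (a) fails. At most $p^{|R|}$ singular values exceed $p^{-|R|/2}$, so $\operatorname{dist}(Z^{(R)},p^{-|R|/2})\le\eta$ for all $R$. For $R=\emptyset$ this distance is zero.

Let $\Gamma_1,\dots,\Gamma_s$ be independent $p\times D$ matrices with i.i.d. $\mathcal N(0,1/p)$ entries. For $R\subseteq\{j+1,\dots,s\}$, apply $\Gamma_1,\dots,\Gamma_j$ to the first $j$ modes of $Z$ and flatten with rows $[j]\cup R$. Call the result $M_{j,R}$, and put
$$\Delta_{j,R}=\mathbb E\operatorname{dist}\big(M_{j,R},\,\ell^jp^{-(j+|R|)/2}\big)^2.$$
Applying (6) conditionally on $\Gamma_1,\dots,\Gamma_{j-1}$ gives $\Delta_{j,R}\le8\Delta_{j-1,R}+8\Delta_{j-1,R\cup\{j\}}+o(1)$. Hence $\Delta_{s,\emptyset}\le16^s\eta^2+o(1)\le1/4$.

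Write $\Gamma_R=\bigotimes_{i\in R}\Gamma_i$ and $\Gamma=\Gamma_{[s]}$. Truncating the singular values of $\Gamma Z$ gives $M'$ with $\|M'\|\le\ell^sp^{-s/2}$ and $\mathbb E|\Gamma Z-M'|^2\le1/4$. Set $Z'=\mathbb E\,\Gamma^\top M'$. The map $M\mapsto\mathbb E\,\Gamma^\top M$ is the adjoint of the isometry $Z\mapsto\Gamma Z$, so $|Z-Z'|\le1/2$.

Take a unit vector $a\in\mathbb H_R$ and a matrix $Y$ with row modes $R^c$ and $|Y|=1$. The matrix $\Gamma_Ra\otimes\Gamma_{R^c}Y$ has rank at most $p^{s-|R|}$ and mean squared Frobenius norm $1$. Duality of the operator and nuclear norms gives
$$\langle Z',a\otimes Y\rangle=\mathbb E\langle M',\Gamma_Ra\otimes\Gamma_{R^c}Y\rangle\le\ell^sp^{-s/2}p^{(s-|R|)/2}.$$
This proves (b).

In case (a), subtract the top singular components from $Z$. In case (b), subtract $Z'$. Either way the norm contracts by a factor $\sqrt{1-\eta^2}$ or better. Iterate on the remainder and sum the geometric series. Every $Z$ then decomposes as $\sum_{R\subseteq[s]}Z_R$ with $|Z_R|\le C|Z|$ and, for $R\neq\emptyset$,
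$$\|Z_\emptyset^{(R)}\|\le C\ell^sp^{-|R|/2}|Z|,\qquad\|Z_R^{(R)}\|_{\rm nuc}\le Cp^{|R|/2}|Z|.\tag{7}$$

*Step 3: passing to operators.* Consider the convex set of tuples $(K,A)$ that satisfy $\sum_RK_R=I$ and the first two displayed conclusions of the lemma, with a large fixed constant. We must bound the largest eigenvalue of
$$G(K,A)=K_\emptyset^\top K_\emptyset+\sum_{R\ne\emptyset}K_R^\top(I+A_R^{-1}\otimes I)K_R.$$
For $S\succeq0$, the function $\operatorname{tr}(SG)$ is jointly convex in $(K,A)$. By Sion's minimax theorem, it suffices to find, for each $S\succeq0$ of unit trace, a tuple with $\operatorname{tr}(SG)\le C$.

Apply (7) to $Z=(Q+S+D^{-s}I)^{1/2}$ and set $K_R=Z_RZ^{-1}$. Then $K_R(Q+S)K_R^\top\preceq Z_RZ_R^\top$. The constraint on $K_\emptyset$ holds because $\ell^{2s}\le p$.

Let $B_R=(Z_RZ_R^\top)_{|R}+\xi I$ with $\xi>0$ small, and take $A_R=p^{|R|}B_R^{1/2}/\operatorname{tr}B_R^{1/2}$. By (7),
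$$\operatorname{tr}(SG)\le\sum_R|Z_R|^2+\sum_{R\ne\emptyset}p^{-|R|}\big(\operatorname{tr}B_R^{1/2}\big)^2\le C.\qquad∎$$

For a random tensor $X$ of order $s$, define
$$S_p(X)=\mathbb E_g\Big[\big(\mathbb E_X|\langle X,g_1\otimes\dots\otimes g_s\rangle|^p\big)^{2/p}\Big].$$
Its square root is a seminorm in $X$.

**Lemma 10.** *Let $0\le s\le k$ and let $p\in[\sqrt D,D]$ be an integer. If $X\in\mathbb H_{[s]}$ is $(Q,\sigma)$-pinned, then $S_p(X)\le C(p^2\operatorname{tr}Q+\sigma^2p^sD)$.*

**Proof.** We use induction on $s$. The case $s=0$ follows from (5). For $s\ge1$, we may assume $\operatorname{tr}Q=1$ by homogeneity. Write $X=\sum_RK_RX$ using Lemma 9.

Fix $R\ne\emptyset$ and condition on $g_R=\bigotimes_{i\in R}g_i$. Contracting $K_RX$ with $g_R$ is a linear map of $X$ with norm at most $C|A_R^{1/2}g_R|$. The result is a $(Q',\sigma')$-pinned tensor of order $s-|R|$. Since $\mathbb Eg_Rg_R^\top=I$,
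$$\mathbb E\operatorname{tr}Q'=\operatorname{tr}(K_RQK_R^\top)\le C,\qquad\mathbb E\sigma'^2\le C\sigma^2p^{|R|}.$$
The induction hypothesis gives $S_p(K_RX)\le C(p^2+\sigma^2p^sD)$.

For $Y=K_\emptyset X$, Jensen's inequality and (2) give
$$S_p(Y)\le C\sum_{\mathcal P}p^{|\mathcal P|}\big\|\,\|Y\|_{\mathcal P}\big\|_p^2.$$
By (5), the one-block term is at most $Cp\,(1+\sigma^2\sqrt{pD^s}+\sigma^2p)\le C(p+\sigma^2p^sD)$.

Now let $\mathcal P$ have $j\ge2$ blocks, of sizes $m_1\ge m_2\ge\dots$. Let $R$ be the complement of the largest block, and put $q=D^{m_2}\ge p$. Take $1/2$-nets of the unit spheres of the other $j-1$ blocks. Then $\|Y\|_{\mathcal P}$ is at most $2^{j-1}$ times the largest norm of a contraction of $Y$ with one of at most $5^{sq}$ unit vectors in $\mathbb H_R$.

Taking this maximum costs a factor $5^s$ in $L^q$. Thus (5) and Lemma 9 give
$$\big\|\,\|Y\|_{\mathcal P}\big\|_p^2\le C\big(p^{1-|R|}+\sigma^2D^{(m_1+m_2)/2}\big)\le C\big(p^{2-j}+\sigma^2p^{s-j}D\big).$$
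The last step uses $|R|\ge j-1$, $m_1+m_2\le s-j+2$ and $\sqrt D\le p$. Multiplying by $p^j$ finishes the proof. ∎

### A.5 Proof of Theorem 3

Let $\iota^2\beta\le n$ and $p=\lceil c_1D(D/n)^{1/(k-2)}\rceil$. Choose first $c_1$ and then $c$ small, so that in particular $\sqrt D\le p\le D$. We find a residual of norm at most $1$ with a bottleneck of height $p$ and depth at least $\beta/32$.

*Case $\beta<D$.* Here $\iota\beta\le\sqrt{nD}$. For $2\le q\le p$, (3) gives
$$\beta N(q)\le C\iota\beta(q/D)^{k/2}\le Cq\sqrt{n/D}\,(p/D)^{(k-2)/2}\le\epsilon q.$$
By (1), Lemma 7 applies with $\lambda=\beta$ and $b=\beta/4$.

*Case $\beta\ge D$.* Apply Lemma 8 to $\phi=\psi/\iota$ with $\kappa=\beta/288$. Writing $g_i=|g_i|u_i$ and using Lemma 10,
$$\beta^2\,\mathbb E_U\|V_U\|_{L^p(\bar\tau)}^2=\iota^2\beta^2D^{-k}S_p(\phi)\le Cp^2\big(n^2D^{-k}+np^{k-2}D^{1-k}\big)\le(p/100)^2.$$
Fix $U$ with $\|V_U\|_{L^p(\bar\tau)}\le p/(100\beta)$, and put $z=ep/(100\beta)\in[d^{-k},1/32]$. Then $\bar\tau(|V_U|>z)\le e^{-p}$. By Markov's inequality, some $h$ satisfies both
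$$|h|\le9\kappa=\beta/32\qquad\text{and}\qquad\tau_h(|V_U|>z)\le3e^{-p}.$$
Take $r=\frac12f_U+(\iota\beta)^{-1}\langle h,x_1\otimes\dots\otimes x_k\rangle$. Then $\|r\|\le1$ and $\nu_r\propto e^{\beta V_U/2}\tau_h$, so Lemma 6 applies with $\lambda=\beta/2$.

Since $d\tau_h/d\tau\ge e^{-\beta/16}$, (1) gives $\mathbb E_{\tau_h}e^{\beta V_U/2}\ge e^{\beta/16}$. Therefore $\nu_r(V_U<2z)\le e^{\beta z-\beta/16}\le e^{-\beta/32}$. ∎

### A.6 Proof of Theorem 4

Take the bottleneck from A.5, or from A.2 in the isotropic case. Write $\nu=\nu_r$ and $\delta=e^{-p/3}$. Choose $\mu_0\propto\chi\nu$ and $f=\hat y_{\mu_0}+r$. Up to an additive constant,
$$\mathcal F_f(\mu)=\tfrac12\|\hat y_\mu-\hat y_{\mu_0}\|^2+\beta^{-1}\mathcal H(\mu\,|\,\nu).\tag{8}$$
Let $\zeta_t=\|\hat y_{\mu_t}-\hat y_{\mu_0}\|$ and $a_t=\mu_t(V\ge2z)$. By (4), $\mathcal H(\mu_0|\nu)\le-\ln\nu(V\le z)\le\Lambda+\delta$. Data processing for the event $\{V<2z\}$ gives $\mathcal H(\mu_t|\nu)\ge\Lambda-(\Lambda+2)\sqrt{a_t}$. Since (8) decreases in time,
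$$\tfrac\beta2\zeta_t^2\le\delta+(\Lambda+2)\sqrt{a_t}.\tag{9}$$

We compare MFLD with the diffusion whose residual is frozen at $r$, also started from $\mu_0$. Its semigroup $P_t$ is self-adjoint in $L^2(\nu)$, with Dirichlet form $\beta^{-1}\int|\nabla\cdot|^2d\nu$. Its mass on $\{V\ge2z\}$ therefore satisfies
$$\tilde a_t\le\frac{\langle\chi,1-\chi\rangle_\nu+\langle\chi,(I-P_t)\chi\rangle_\nu}{\nu(\chi)}\le\delta\Big(1+\frac{4t}{\beta z^2}\Big).$$
The two drifts differ by at most $\zeta_t$. Put $J_t=\frac\beta2\int_0^t\zeta_u^2\,du$. Girsanov's theorem and Cauchy–Schwarz give $a_t\le(\tilde a_te^{J_t})^{1/2}$.

While $t\le\delta^{-1/10}$ and $J_t\le1$, the right side of (9) is at most
$$\delta+Cd^{3k/2}\delta^{9/40}\le\delta^{1/5}.$$
This forces $J_t\le\delta^{1/10}<1$. By continuity, the bound holds for all $t\le\delta^{-1/10}$. On this interval, $\zeta_t^2\le2\delta^{1/5}$ and $\mathcal H(\mu_t|\nu)\ge\Lambda-\delta^{1/5}$.

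At the measure $(1-u)\mu_0+u\nu$, the value of (8) is at most $2u^2\iota^2+(1-u)(\Lambda+\delta)/\beta$. Taking $u=\min(1,\Lambda/\beta)/(4\iota^2)$ gives
$$\mathcal F_f(\mu_t)-\inf\mathcal F_f\ge\frac{\min(1,\Lambda/\beta)^2}{8\iota^2}-2\delta^{1/5}.$$
The two claims follow from $\Lambda\ge\beta/32$ and $\Lambda\ge1/32$, respectively. ∎

## B Proofs of Section 4

All priors in this section are uniform. We use the following criterion for fitting. Suppose every parity equals $\hat y_\mu$ for some $\mu$, and every ball of radius $1/2$ has prior mass at least $e^{-\Delta}$. Replace each point of $\mu$ by $\tau$ conditioned on the ball around it. The new measure has risk at most $1/8$ and entropy at most $\Delta$, so the model fits parities at $\beta=8\Delta$.

**Lemma 11.** *For every symmetric $M\times M$ matrix $A$, the measure $\nu\propto\exp(\operatorname{tr}w^\top Aw)$ on the unit sphere of $\mathbb R^{M\times4}$ has $C_{\rm LSI}(\nu)\le1/2$.*

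**Proof.** Diagonalize $A$, with eigenvalues $\alpha_i$, and write the rows of $w$ as $\sqrt{t_i}\,\omega_i$. The $\omega_i$ are independent and uniform on $\mathbb S^3$. Independently of them, $t$ has density proportional to $e^{-\Phi}$ on the simplex, where $\Phi(t)=-\sum_i(\ln t_i+\alpha_it_i)$. The metric is $\sum_idt_i^2/(4t_i)+\sum_it_i\,d\omega_i^2$.

Let $t$ and $t+v$ lie in the open simplex. We have $y-\ln(1+y)\ge y^2/(2\max(1,1+y))$ and $1+v_i/t_i\le1/t_i$. Hence the Bregman divergence of $\Phi$ satisfies
$$\mathcal B_\Phi(t+v,t)\ge\tfrac12\sum_iv_i^2/t_i=2|v|_t^2,$$
where $|\cdot|_t$ is the metric norm.

Let $\mu$ have smooth, compactly supported density $\varphi$ relative to the law of $t$. Let $t\mapsto t+v(t)$ be the Brenier map from $\mu$ to that law. The transport argument of [Cor02], namely $\ln\det(I+\nabla v)\le\operatorname{div}v$ followed by integration by parts, gives
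$$\int\ln\varphi\,d\mu\le\int\big(-d\ln\varphi[v]-\mathcal B_\Phi(t+v,t)\big)\,d\mu\le\tfrac18\int|\nabla\ln\varphi|_t^2\,d\mu.$$

Each $\mathbb S^3$ has LSI constant at most $1/2$ by the Bakry–Émery criterion. Tensorization and $t_i\le1$ prove the claim for test functions supported away from $\bigcup_i\{t_i=0\}$. This set has codimension four, so such functions are dense in $H^1$. ∎

**Proof of Theorem 5, parts 1 and 2.** For part 1, take $\mathcal W=(\mathbb S^{d-1})^k$ and $\Psi_w=\prod_i\langle w_i,x\rangle$. This isotropic neuron has bounded norm and Lipschitz constant. After rescaling the metric by a constant, the model fits parities at $\beta=Cd$. Holley–Stroock perturbation gives $C_{\rm LSI}\le Ce^{2\iota\beta}$.

For part 2, let $\mathcal C_j\subset L^2$ be the $j$-th Wiener chaos, of dimension at most $d^j$. Let $w=(a_l,b_l)_{l\le4}$ range over the unit sphere of $(\mathcal C_{\lfloor k/2\rfloor}\oplus\mathcal C_{\lceil k/2\rceil})^4$, and set $\Psi_w=2\sum_la_lb_l$. The model is isotropic, and hypercontractivity bounds its norm and Lipschitz constant by $C$. Every parity is a single neuron, so the model fits at $\beta=Cd^{\lceil k/2\rceil}$. Every $\nu_r$ has the form treated in Lemma 11. ∎

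**Proof of Theorem 5, part 3.** Let $p=\lceil C_1d\,(d\ln d/n)^{1/(k-2)}\rceil\ge\sqrt d$, with $C_1$ large. If $p>d$, part 1 suffices, so assume $p\le d$.

*The model.* Split the coordinates into $\lceil d/p\rceil$ blocks of size at most $p$. Let $\mathcal V$ be the union of $1/2$-nets of their unit spheres. Then $|\mathcal V|\le d5^p$, and every unit vector lies in $2\lceil d/p\rceil^{1/2}\operatorname{conv}\mathcal V$. Put $\rho=(4\lceil d/p\rceil)^{(k-2)/2}$.

Consider the polynomials $\prod_{i\le k-2}\langle v_i,x\rangle$ with $v_i\in\mathcal V$. Choose a smooth loop $(P_\theta)_{\theta\in\mathbb R/\mathbb Z}$ in their convex hull that visits all of them and has speed at most $e^{Cp}$ in $L^4$. The weights are two angles $\theta_1,\theta_2$ and a unit vector $w=(a_{jl},b_{jl})_{j\le2,\,l\le4}\in\mathbb R^{M\times4}$, where $M=4d$. Set
$$\Psi_{\theta,w}(x)=2\rho\sum_{j=1}^2P_{\theta_j}(x)\sum_{l=1}^4\big(\langle a_{jl},x\rangle\langle b_{jl},x\rangle-\langle a_{jl},b_{jl}\rangle\big).$$
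Then $\iota\le C\rho$. Every $f_U$ is a mixture over $\theta_1$ of neurons with $(a_{11},b_{11})=(u_{k-1},u_k)/\sqrt2$.

Rescale the torus by $e^{Cp}$ and the sphere by $C\rho$ to make $\Psi$ $1$-Lipschitz. The model fits at $\beta=Cd\ln d$, and its budget is $C\rho^2d\ln d\le n$. The rescaling changes LSI constants by a factor of at most $e^{Cp}$, so we work in the original metric.

*The law of the angles.* Fix $\|r\|\le1$. Given $\theta$, the potential is $\operatorname{tr}w^\top Aw$ with $A=A_{\theta_1}\oplus A_{\theta_2}$, and both blocks are traceless. Hölder's inequality and hypercontractivity give $|A|\le C\beta\rho$. Thus
$$|A|^2/M^2\le m_0:=C\rho^2\ln^2d=o(M).$$
The density of $\theta$ is proportional to $\mathcal Z=\mathbb E\exp(\sum_i\alpha_it_i)$, where $t\sim\mathrm{Dirichlet}(2,\dots,2)$ and $\alpha_1\ge\alpha_2\ge\dots$ are the eigenvalues of $A$. We claim that
$$\big|\ln\mathcal Z-\ln\mathbb Ee^{\alpha_1t_1}\big|\le Cm_0\ln d.\tag{10}$$
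For the lower bound, Jensen's inequality given $t_1$ and $\operatorname{tr}A=0$ yield $\mathcal Z\ge e^{-\alpha_1/(M-1)}\mathbb Ee^{\alpha_1t_1}$.

For the upper bound, let $S=\{1\}\cup\{i:|\alpha_i|>M/2\}$. Put $m=|S|\le Cm_0$ and $t_S=\sum_{i\in S}t_i$. Condition on $(t_i)_{i\in S}$, and represent the remaining coordinates as normalized independent Gamma$(2)$ variables. Jensen's inequality in their sum bounds their contribution by
$$\prod_{i\notin S}(1-y_i)^{-2}\le\exp\Big(2\sum_{i\notin S}(y_i+y_i^2)\Big)\le e^{Cm_0},\qquad y_i=\frac{(1-t_S)\alpha_i}{2(M-m)}.$$
Here we used $|y_i|\le1/2$ and $|\sum_{i\notin S}\alpha_i|=|\sum_{i\in S}\alpha_i|\le\sqrt m\,|A|$. Hence $\mathcal Z\le e^{Cm_0}\mathbb Ee^{\alpha_1t_S}$.

The ratio $t_1/t_S$ is $\mathrm{Beta}(2,2m-2)$, or identically $1$ if $m=1$, and is independent of $t_S$. It is at least $1-(1+\alpha_1)^{-1}$ with probability at least $(1+\alpha_1)^{-2m}$. So $\mathbb Ee^{\alpha_1t_S}\le e(1+\alpha_1)^{2m}\mathbb Ee^{\alpha_1t_1}$, which proves (10).

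Now $\alpha_1=\max_j\lambda_{\max}(A_{\theta_j})$. Let $\pi$ have density proportional to $\mathbb Ee^{\lambda_{\max}(A_\theta)t_1}$ on the circle. By (10), the law of the angles is within a factor $e^{Cm_0\ln d}$ of
$$\bar\pi=\tfrac12(\pi\otimes d\theta_2+d\theta_1\otimes\pi).$$

*Functional inequalities.* On a circle of unit length, a function's squared oscillation is at most the integral of its squared derivative. The Efron–Stein inequality therefore gives $\mathrm{Var}_{\pi\otimes\pi}\varphi\le2\int|\nabla\varphi|^2d\bar\pi$. Resampling one angle uniformly changes $\varphi$ by at most its oscillation in that angle. Hence $\bar\pi$ has an absolute Poincaré constant, and the law of the angles has constant at most $e^{Cm_0\ln d}$.

Write $\nu_r=e^{-\Phi}\tau$, where $|\Phi|,|\nabla\Phi|\le e^{Cp}$. We have
$$\nabla_\theta\mathbb E[\varphi\,|\,\theta]=\mathbb E[\nabla_\theta\varphi\,|\,\theta]-\mathrm{Cov}(\varphi,\nabla_\theta\Phi\,|\,\theta).$$
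Lemma 11 controls the conditional variances. The law of total variance then gives $\nu_r$ a Poincaré constant of at most $e^{Cp+Cm_0\ln d}$.

Applying the LSI of $\tau$ to $\varphi e^{-\Phi/2}$ gives
$$\mathrm{Ent}_{\nu_r}(\varphi^2)\le C\int|\nabla\varphi|^2d\nu_r+e^{Cp}\int\varphi^2d\nu_r.$$
Rothaus' lemma [BGL14, §5.1] states that $\mathrm{Ent}(\varphi^2)\le\mathrm{Ent}((\varphi-\mathbb E\varphi)^2)+2\mathrm{Var}\,\varphi$. Combining it with the last two bounds yields
$$\ln C_{\rm LSI}\le Cp+Cm_0\ln d\le Cp+C(n/d)\ln^2d.$$
Finally, $n/d\le d(d/n)^{1/(k-2)}$ whenever $n\le d^{2-1/(k-1)}$. ∎
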